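# A short proof of the fiducial Bernstein–von Mises theorem, with application to free-knot splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the multivariate fiducial Bernstein–von Mises theorem of Sonderegger and Hannig under their assumptions: i.i.d. data, an invertible data generating equation, and their regularity and tail conditions. The unnormalized fiducial density and its Gaussian approximation lie between the same two functions, whose integrals are nearly equal. The only probabilistic limit theorem needed is the ordinary law of large numbers. The argument also proves their theorem for free-knot splines with normal errors, in degree three and higher, when the design has full support and the true knots are distinct, interior and have nonzero coefficients.

**AMS 2000 subject classifications:** Primary 62F12, 62F99; secondary 62G08.

**Keywords and phrases:** generalized fiducial inference, Bernstein–von Mises theorem, total variation, free-knot splines.

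## 1. Introduction

A fiducial distribution describes uncertainty about a parameter, such as the location of a knot in a spline, without a prior. Its place is taken by a Jacobian that depends on the data and need not be integrable in the parameter. The large sample theory of Bayesian posteriors therefore does not apply directly.

Hannig [4] proved asymptotic normality of the fiducial distribution for one parameter. Sonderegger and Hannig [7] extended this to several parameters and applied it to free-knot splines of degree at least four. Their proof splits the parameter space into three regions and then finds the limit of the normalizing constant. It relies on the Bayesian Bernstein–von Mises theorem, the asymptotic normality of the maximum likelihood estimator (MLE), and the uniform strong law for U-statistics of Yeo and Johnson [12].

Borgert and Hannig [2] obtained a theorem under local asymptotic normality by adapting the testing argument in van der Vaart [9]. It reaches nonsmooth and dependent models that we do not consider, including splines of every positive degree whose knots are kept a fixed distance apart. For a fixed proper prior, Miller [6] gives a concise proof by generalized dominated convergence.

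In this paper we derive the theorem of [7] from one two-sided inequality that holds on the whole parameter space. We use neither tests nor any of the three theorems on which [7] relies. The ingredients are old. Two-sided quadratic bounds on a log-likelihood belong to Laplace's method; see Walker [11] and the bracketing device of Spokoiny [8]. Absorbing a few likelihood factors into the Jacobian to control the tails is the idea of [4, 7]. Our contribution is to combine these so that no further asymptotic theory is needed, and to isolate a tail condition that splines with unrestricted knots satisfy.

Section 2 states the general theorem, Section 3 treats splines, and Section 4 concludes. The proofs are in Appendices A and B.

### 1.1. The fiducial distribution

Let $X_1,\dots,X_n$ be i.i.d. with density $f(\cdot|\xi_0)$, where $\xi_0$ is an interior point of $\Xi\subset\mathbb R^d$. All probabilities and expectations are taken under $\xi_0$. Write $L_n(\xi)=\sum_i\log f(X_i|\xi)$.

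In the construction of [4, 7], a block $\mathbf X_0$ of $d$ observations satisfies a data generating equation $\mathbf X_0=G_0(\mathbf U_0,\xi)$, where $\mathbf U_0$ has a known density $f_U$. The equation is assumed invertible: given the data, each of $\mathbf u$ and $\xi$ determines the other, and the solution $\mathbf u=G_0^{-1}(\mathbf x_0,\xi)$ is differentiable. Set
$$
J_0(\mathbf x_0,\xi)=\left|\frac{\det\partial_\xi G_0^{-1}(\mathbf x_0,\xi)}{\det\partial_{\mathbf x_0}G_0^{-1}(\mathbf x_0,\xi)}\right|,
\qquad
J_n(\xi)=\binom nd^{-1}\sum_{|S|=d}J_0(X_S,\xi),
$$
where $S\subset\{1,\dots,n\}$ and $X_S=(X_i)_{i\in S}$. By averaging over orderings we may take $J_0$ to be symmetric in the observations. The fiducial density is
$$
r_n(\xi)=\frac{J_n(\xi)e^{L_n(\xi)}}{\int_\Xi J_n(\xi')e^{L_n(\xi')}\,d\xi'},\tag{1}
$$
extended by zero outside $\Xi$.

As in [7], invertibility enters the proof only through the function
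$$
q(\mathbf x_0,\xi)=J_0(\mathbf x_0,\xi)\prod_{i=1}^d f(x_i|\xi).
$$
The transformation formula for densities gives $q=f_U(G_0^{-1})\,|\det\partial_\xi G_0^{-1}|$. The one-to-one substitution $\xi\mapsto\mathbf u$ then gives
$$
\int_\Xi q(\mathbf x_0,\xi)\,d\xi\le1,\tag{2}
$$
and averaging over orderings preserves this bound.

## 2. Asymptotic normality of multivariate fiducial distributions

The assumptions of [7] are recalled in Appendix A.1. Conditions A0–A6 are the classical smoothness conditions. Conditions B1 and C1 control the likelihood away from $\xi_0$, while B2 and C2.a–c control the Jacobian near $\xi_0$.

Let $I_0$ be the Fisher information at $\xi_0$, let $\hat\xi_n$ be the MLE, and let $\pi_n^*$ be the density of $\sqrt n(\xi-\hat\xi_n)$ when $\xi$ is drawn from $r_n$.

**Theorem 1** ([7, Theorem 1]). *In the setting of Section 1.1, assume A0–A6, B1–B2, C1 and C2.a–c. Then*
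$$
\int_{\mathbb R^d}\left|\pi_n^*(s)-\frac{\sqrt{\det I_0}}{(2\pi)^{d/2}}\,e^{-s^TI_0s/2}\right|ds\ \xrightarrow{P}\ 0.\tag{3}
$$

The constant $(2\pi)^{d/2}$ corrects the $\sqrt{2\pi}$ printed in [7]. One may take $\hat\xi_n$ to be the global maximizer of $L_n$ or any consistent root of the likelihood equations. The proof shows that the maximizer exists, and that the two agree, with probability tending to one.

We use the assumptions only through the following three consequences.

**(D1)** Almost surely, on a fixed ball about $\xi_0$, $\log f(X_1|\cdot)$ is twice continuously differentiable and $J_0(\mathbf X_0,\cdot)$ is continuous. On this ball, the Hessian and $J_0$ are bounded by integrable functions of the data. The matrix $I_0=-E\nabla^2\log f(X_1|\xi_0)$ is positive definite, and $\pi_0=EJ_0(\mathbf X_0,\xi_0)>0$.

**(D2)** For some constant $K$, almost surely $\int_\Xi q(\mathbf X_0,\xi)\,d\xi\le K$.

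**(D3)** For every $\delta>0$ we have $n^{d/2}\rho_n(\delta)\xrightarrow{P}0$, where
$$
\rho_n(\delta)=\sup_{\|\xi-\xi_0\|\ge\delta}\ \max_{|S|\le d}\ \frac{\prod_{i\notin S}f(X_i|\xi)}{\prod_{i=1}^n f(X_i|\xi_0)}.
$$

Condition D3 says that distant parameters fit badly even when they may ignore $d$ observations.

**Proposition 1.** *For i.i.d. data and any symmetric kernel $J_0\ge0$, conditions D1–D3 imply that the density (1) satisfies (3).*

Both results are proved in Appendix A.

## 3. Fiducial free-knot splines

### 3.1. The model and its Jacobian

Let $x_1,x_2,\dots$ be i.i.d. from a distribution with support $[a,b]$, and let
$$
y_i=g(x_i|\theta)+\sigma\epsilon_i,\qquad
g(x|\theta)=\sum_{j=0}^p\alpha_jx^j+\sum_{k=1}^\kappa\alpha_{p+k}(x-t_k)_+^p .
$$
Here the $\epsilon_i$ are i.i.d. $N(0,1)$ and independent of the design, $\kappa$ is known, and $\theta=(\alpha,t)$. The parameter $\xi=(\theta,\sigma^2)$ has dimension $d=p+2\kappa+2$ and ranges over
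$$
\Xi=\{\alpha\in\mathbb R^{p+\kappa+1},\ a<t_1<\dots<t_\kappa<b,\ \sigma^2>0\}.
$$
We take $X_i=(x_i,y_i)$ and let $f$ be the conditional density of $y_i$ given $x_i$. Differentiating $u_i(\xi)=(y_i-g(x_i|\theta))/\sigma$ gives the Jacobian of [7],
$$
J_0(\mathbf X_0,\xi)=\frac1{2\sigma^2}\left|\det\Big[\ \nabla_\theta g(x_i|\theta)^T\quad y_i-g(x_i|\theta)\ \Big]_{i=1}^d\right| .\tag{4}
$$
Blocks with a singular matrix contribute zero to $J_n$.

### 3.2. Asymptotic normality

**Theorem 2** ([7, Theorem 2], stated there for $p\ge4$). *In the model of Section 3.1, let $p\ge3$, and suppose that the coefficients $\alpha_{p+1},\dots,\alpha_{p+\kappa}$ of the true parameter $\xi_0\in\Xi$ are nonzero. Then (3) holds. It also holds if $\Xi$ is replaced by any measurable subset containing a neighborhood of $\xi_0$.*

*Proof.* Appendix B verifies D1–D3 on $\Xi$, and these conditions pass to such subsets. Apply Proposition 1. □

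The statement in [7] leaves the conditions on the knots implicit. The information matrix is singular unless the true knots are distinct, interior and have nonzero coefficients, and the knots must be ordered to be identifiable.

There is a reason to verify D3 instead of C1. Suppose the design distribution is continuous, place $t_\kappa$ between the two largest design points, and let $\alpha_{p+\kappa}\to\infty$. Exactly one term of $L_n$ changes, so the ratio in C1 tends to $-1$. Thus C1 fails on the full space $\Xi$.

## 4. Conclusions

In smooth i.i.d. models, fiducial asymptotic normality follows from three facts. The Hessian and the Jacobian are nearly constant close to the truth, the function $q$ has bounded integral, and distant parameters fit badly even after $d$ observations are deleted. The comparison with the normal density requires no rate of convergence for the MLE. For splines, these facts hold without bounding the coefficients or separating the candidate knots. Our argument does not cover degrees one and two, for which see [2].

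## Appendix A: Proof of asymptotic normality

### A.1. Assumptions

The labels are those of [7].

**(A0–A2)** The distributions in the model are distinct and have a common support, and the data are i.i.d.

**(A3, A6)** On a ball about $\xi_0$, the third partial derivatives of $\log f(x|\cdot)$ exist and are bounded in absolute value by a function $M(x)$ with $EM(X_1)<\infty$.

**(A4, A5)** The score has mean zero. Its covariance, the Fisher information, equals minus the expected Hessian of $\log f$ and is positive definite on that ball.

**(B1)** For each $\delta>0$ there is $\varepsilon>0$ such that
$$P\Big\{\sup_{\|\xi-\xi_0\|\ge\delta}\big(L_n(\xi)-L_n(\xi_0)\big)\le-\varepsilon n\Big\}\to1.$$

**(B2)** $\pi_0=EJ_0(\mathbf X_0,\xi_0)>0$.

**(C1)** For each $\delta>0$,
$$\inf_{\|\xi-\xi_0\|\ge\delta}\frac{\min_i\log f(X_i|\xi)}{|L_n(\xi)-L_n(\xi_0)|}\xrightarrow{P}0.$$

**(C2.a)** On a closed ball about $\xi_0$, $J_0(\mathbf x_0,\cdot)$ is bounded by an integrable function of $\mathbf x_0$.

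**(C2.b, C2.c)** There are measurable sets $E_1,E_2,\dots$ whose union has probability one, such that each family $\{J_0(\mathbf x_0,\cdot):\mathbf x_0\in E_j\}$ is equicontinuous.

In [7], C2.a–c also impose analogous conditions on the partial expectations of $J_0$. We do not need those.

### A.2. Proof of Proposition 1

For a symmetric function $h$ of $m$ observations, let $U_nh$ be its average over all $m$-element subsets of the sample. The following lemma combines Wald's envelope argument [10] with Hoeffding's block representation [5].

**Lemma 1.** *On a ball about $\xi_0$, let the real kernel $h_\xi$ be almost surely continuous in $\xi$ and dominated by an integrable function. For every $\eta>0$ there is $\delta>0$ such that*
$$P\Big\{\sup_{\|\xi-\xi_0\|\le\delta}|U_nh_\xi-Eh_{\xi_0}|<\eta\Big\}\to1.$$

*Proof.* For any integrable $h$, $U_nh$ is the average, over permutations of the sample, of the mean of $h$ over $\lfloor n/m\rfloor$ disjoint blocks. The triangle inequality and the $L^1$ law of large numbers give $E|U_nh-Eh|\to0$.

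Put $H_\delta=\sup_{\|\xi-\xi_0\|\le\delta}|h_\xi-h_{\xi_0}|$. By dominated convergence, $EH_\delta<\eta$ for small $\delta$. The supremum in the lemma is at most $U_nH_\delta+|U_nh_{\xi_0}-Eh_{\xi_0}|$, which tends to $EH_\delta$ in probability. □

*Proof of Proposition 1.* Fix $\lambda>1$. Apply Lemma 1 to $J_0$ and to the entries of the Hessian. This gives $\delta>0$ such that, with probability tending to one,
$$
\lambda^{-1}\le\frac{J_n(\xi)}{\pi_0}\le\lambda,\qquad
\lambda^{-1}I_0\preceq-\frac1n\nabla^2L_n(\xi)\preceq\lambda I_0\tag{5}
$$
throughout $B=\{\|\xi-\xi_0\|\le2\delta\}$. Here $\preceq$ is the order of quadratic forms. By D3, also $\rho_n=\rho_n(\delta)<1$ with probability tending to one. We work on the event where both statements hold.

Taking $S=\emptyset$ in the definition of $\rho_n$ shows that $L_n(\xi)<L_n(\xi_0)$ whenever $\|\xi-\xi_0\|\ge\delta$. Since $L_n$ is strictly concave on $B$, it has a unique global maximizer $\hat\xi_n$. This point is within $\delta$ of $\xi_0$ and is the only stationary point in $B$. Define
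$$
w(\xi)=\frac{J_n(\xi)}{\pi_0}\,e^{L_n(\xi)-L_n(\hat\xi_n)},\qquad
Q(\xi)=\frac n2(\xi-\hat\xi_n)^TI_0(\xi-\hat\xi_n),
$$
with $w=0$ outside $\Xi$. Normalizing $w$ gives $r_n$. Normalizing $e^{-Q}$ gives the $N(\hat\xi_n,(nI_0)^{-1})$ density, which we call $\phi_n$. By a change of variables, the integral in (3) equals $\|r_n-\phi_n\|_1$.

On $B$, Taylor's theorem at $\hat\xi_n$ and (5) give
$$\lambda^{-1}e^{-\lambda Q}\le w\le\lambda e^{-Q/\lambda}.$$
Off $B$, let $q_n(\xi)=U_nq(\cdot,\xi)$, extended by zero outside $\Xi$. Then
$$
J_n(\xi)e^{L_n(\xi)}=\binom nd^{-1}\sum_{|S|=d}q(X_S,\xi)\prod_{i\notin S}f(X_i|\xi)\ \le\ q_n(\xi)\,\rho_n\,e^{L_n(\hat\xi_n)}.
$$
Hence, on all of $\mathbb R^d$, both $w$ and $e^{-Q}$ lie between
$$
w^-=\lambda^{-1}e^{-\lambda Q}\,\mathbf 1\{\|\xi-\hat\xi_n\|\le\delta\}
\qquad\text{and}\qquad
w^+=\lambda e^{-Q/\lambda}+\rho_nq_n/\pi_0 .
$$
The probability densities $r_n$ and $\phi_n$ are therefore both at least $w^-/\int w^+$. Each is at $L^1$ distance $1-\int w^-/\int w^+$ from that function, so
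$$
\|r_n-\phi_n\|_1\le2\left(1-\frac{\int w^-}{\int w^+}\right).\tag{6}
$$

Let $c_n=\int e^{-Q}=(2\pi/n)^{d/2}(\det I_0)^{-1/2}$ and let $Z\sim N(0,I_0^{-1})$. By scaling and D2,
$$
\int w^-=c_n\lambda^{-1-d/2}\,P\{\|Z\|\le\delta\sqrt{\lambda n}\},\qquad
\int w^+\le c_n\lambda^{1+d/2}+K\rho_n/\pi_0 .
$$
Condition D3 says that $\rho_n/c_n\xrightarrow{P}0$. The right side of (6) is thus at most $2(1-\lambda^{-d-2})+o_P(1)$. Since $\lambda>1$ was arbitrary, (3) follows. □

### A.3. Proof of Theorem 1

By A3 and A6, the Hessian of $\log f(x|\cdot)$ is Lipschitz near $\xi_0$, with constant a fixed multiple of $M(x)$. It is integrable at $\xi_0$ by A4. By C2.a–c, $J_0$ is dominated and almost surely continuous near $\xi_0$. Together with A5 and B2, this gives D1. Inequality (2) gives D2.

For D3, fix $\delta>0$ and write $T(\xi)=L_n(\xi_0)-L_n(\xi)$. By B1 and C1, with probability tending to one,
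$$T(\xi)\ge\varepsilon n\qquad\text{and}\qquad\log f(X_i|\xi)\ge-\frac{T(\xi)}{2d}$$
for all $i$ and all $\xi$ with $\|\xi-\xi_0\|\ge\delta$. Deleting at most $d$ terms then raises $L_n(\xi)$ by at most $T(\xi)/2$. Hence $\rho_n(\delta)\le e^{-\varepsilon n/2}$, and Proposition 1 applies. □

## Appendix B: Verification of the conditions for splines

Write $\xi_0=(\theta_0,\sigma_0^2)$ and $g_0=g(\cdot|\theta_0)$. In this appendix, an interval means a closed subinterval of $[a,b]$ of positive length.

### B.1. Condition D1

For $p\ge3$, the function $g$ and its first two derivatives in $\theta$ are continuous in $(x,\theta)$. Near $\xi_0$, the Hessian of $\log f$ and the kernel (4) are therefore continuous and bounded by a constant times $1+\sum_{i\le d}y_i^2$, which is integrable.

The components of $\nabla_\theta g$ are $x^j$, $(x-t_k)_+^p$ and $-p\alpha_{p+k}(x-t_k)_+^{p-1}$. At $\theta_0$ they are linearly independent on $[a,b]$, as one sees by examining a vanishing combination between successive knots, from left to right. They are continuous and the design has full support, so $\Gamma=E[\nabla_\theta g\,\nabla_\theta g^T]$ is positive definite at $\theta_0$. Hence so is
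$$I_0=\operatorname{diag}\big(\sigma_0^{-2}\Gamma,\ (2\sigma_0^4)^{-1}\big).$$

At $\xi_0$, the rows in (4) are i.i.d. with nonsingular second moment matrix $\operatorname{diag}(\Gamma,\sigma_0^2)$. Given the preceding rows, each row has positive probability of falling outside their span. Thus $\pi_0>0$.

### B.2. Condition D2

We do not assume that $\xi\mapsto\mathbf u(\xi)=(u_1(\xi),\dots,u_d(\xi))$ is one-to-one. We bound its multiplicity instead, using two standard facts.

* *Area formula* [3, Section 3.3]. If $\Omega\subset\mathbb R^d$ is open, $\mathbf u:\Omega\to\mathbb R^d$ is $C^1$ and $\varphi\ge0$ is measurable, then $\int_\Omega\varphi(\mathbf u)|\det\mathbf u'|\,d\xi=\int\varphi(z)\,\#\mathbf u^{-1}(z)\,dz$.
* *Bézout's inequality* [1, Section 11.5]. A system of $d$ polynomial equations of degree at most $N$ in $d$ unknowns has at most $N^d$ solutions at which its Jacobian matrix is nonsingular.

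Fix $d$ observations. Then $q=\varphi(\mathbf u)|\det\mathbf u'|$, where $\varphi$ is the standard normal density on $\mathbb R^d$. Let $\Omega\subset\Xi$ be the open set where $J_0\ne0$ and no knot equals any $x_i$. Outside $\Omega$, $q$ vanishes almost everywhere.

The equation $\mathbf u(\xi)=z$ reads
$$g(x_i|\theta)+\sigma z_i=y_i,\qquad i=1,\dots,d.$$
There are at most $(d+1)^\kappa$ placements of the knots among the $x_i$. For each placement, this is a polynomial system of degree at most $p+1$ in $(\theta,\sigma)$. Its Jacobian matrix has rows $(\nabla_\theta g(x_i|\theta)^T,z_i)$, so by (4) it is nonsingular at solutions in $\Omega$. The two facts give D2 with $K=(d+1)^\kappa(p+1)^d$.

### B.3. Condition D3

**Residual sums of squares.** For $|S|\le d$, put
$$
\mathrm{RSS}=\sum_{i\notin S}(y_i-g(x_i|\theta))^2,\qquad
\Delta=\sum_{i\notin S}(g(x_i|\theta)-g_0(x_i))^2 .
$$
We claim that almost surely, uniformly in $\theta$ and $S$,
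$$
\mathrm{RSS}\ge n\sigma_0^2+\Delta/2-o(n).\tag{7}
$$

Let $e_i=y_i-g_0(x_i)$. Set $v_i=g(x_i|\theta)-g_0(x_i)$ for $i\notin S$, and $v_i=e_i$ for $i\in S$. The vector $v$ lies in the subspace $V\subset\mathbb R^n$ spanned by the coordinate vectors indexed by $S$ and the vectors
$$
(g_0(x_i))_i,\qquad(x_i^j)_i,\qquad(x_i^j\mathbf 1\{x_i>t_k\})_i\qquad(0\le j\le p,\ 1\le k\le\kappa).
$$
If $P_V$ denotes orthogonal projection onto $V$, then
$$
\mathrm{RSS}=\|e\|^2-2\langle P_Ve,v\rangle+\|v\|^2\ \ge\ \|e\|^2-2\|P_Ve\|^2+\Delta/2 .
$$

Given the design, at most $(n+1)^{\kappa+d}$ subspaces $V$ occur. Each $\|P_Ve\|^2/\sigma_0^2$ is chi-squared with a bounded number of degrees of freedom, so it exceeds $\sqrt n$ with probability $O(e^{-\sqrt n/4})$. A union bound and the Borel–Cantelli lemma give $\max_V\|P_Ve\|^2=O(\sqrt n)$ almost surely. Since $\|e\|^2/n\to\sigma_0^2$ almost surely, (7) follows.

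**Parameters that fit well.** Fix an outcome for which (7) holds, $\|e\|^2/n\to\sigma_0^2$, and the fraction of design points in each interval has positive lower limit. Almost every outcome qualifies, by the strong law applied to intervals with rational endpoints.

Suppose that $n^{d/2}\rho_n(\delta)\not\to0$. Along a subsequence there are then sets $S_n$ and points $\xi_n=(\theta_n,\sigma_n^2)$, with $\|\xi_n-\xi_0\|\ge\delta$, at which the logarithm of the ratio in D3 is at least $-O(\log n)$. Put $\tau_n=\mathrm{RSS}/(n-|S_n|)$, evaluated at $(\theta_n,S_n)$. Multiplying that logarithm by $-2/(n-|S_n|)$ gives
$$
\log\frac{\tau_n}{\sigma_0^2}+\left(\frac{\tau_n}{\sigma_n^2}-1-\log\frac{\tau_n}{\sigma_n^2}\right)\le o(1).
$$
The bracket is nonnegative, and the first term is at least $-o(1)$ by (7). Both therefore tend to zero. It follows that $\tau_n\to\sigma_0^2$ and $\sigma_n^2\to\sigma_0^2$, and (7) gives $\Delta=o(n)$. Writing $g_n=g(\cdot|\theta_n)$, we conclude that
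$$
\min_A|g_n-g_0|\to0\qquad\text{for every interval }A.\tag{8}
$$

**Identification.** Pass to a further subsequence along which the knot vectors converge to some $t^*\in[a,b]^\kappa$. Let $A$ be an interval containing no entry of $t^*$. For large $n$, $g_n$ is a polynomial of degree at most $p$ on $A$.

Applying (8) to $p+1$ disjoint intervals in $A$ gives $p+1$ uniformly separated points at which $g_n$ is bounded. By Lagrange interpolation, the coefficients of these polynomials are bounded. By (8) again, any limit polynomial agrees with $g_0$ somewhere in every interval in $A$, and hence on all of $A$. Thus $g_0$ is a polynomial on $A$, and the coefficients of $g_n|_A$ converge to those of $g_0|_A$.

The $p$th derivative of $g_0$ jumps at each of the $\kappa$ true knots, so each of them is an entry of $t^*$. Since the entries are ordered, $t^*$ is the true knot vector. Now take one interval $A$ inside each of the $\kappa+1$ pieces of $g_0$. The first polynomial has coefficients $\alpha_0,\dots,\alpha_p$, and the successive changes in the coefficient of $x^p$ are $\alpha_{p+1},\dots,\alpha_{p+\kappa}$. All of these therefore converge to their true values.

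Hence $\xi_n\to\xi_0$, which contradicts $\|\xi_n-\xi_0\|\ge\delta$. So $n^{d/2}\rho_n(\delta)\to0$ almost surely, and D3 holds. □
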